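Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# The price of geometric bias correction in kernel density estimation: a sharp bound for unimodal densities

The bias of a Gaussian kernel density estimator can be reduced additively or geometrically, and the geometric version never goes negative. We ask how much accuracy this choice can cost. For densities with four square integrable derivatives on the real line, we study the large-sample limit of the ratio, geometric over additive, of the two minimum mean integrated squared errors. For every unimodal density in this class the limit is at most $(32/3)^{2/9}\simeq1.692$, and this constant is best possible. With two modes the limit can be infinite. Whatever the shape, it is at least $(3/5)^{1/9}\simeq0.945$. Corresponding bounds follow for the widths of confidence intervals having the same small asymptotic coverage error.

**Keywords:** Asymptotic relative efficiency; Geometric extrapolation; Hardy inequality; Twicing; Unimodality.

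**AMS Subject Classification:** Primary 62G07; secondary 62G20, 26D10.

## 1. Introduction

A fourth-order kernel reduces the bias of a density estimate but allows negative values. Terrell and Scott [14] showed that a ratio of kernel estimates achieves the same order of bias while staying positive, and Jones and Foster [6] placed this device in a general family. Di Marzio and Taylor [3] build confidence intervals on an additive estimator and its geometric counterpart. They favour the latter for its positivity, and their simulations suggest that it behaves well when the population is unimodal.

Little is known in general about the cost of that preference. The two estimators have the same asymptotic variance, but their biases are proportional to $f^{iv}$ and $f^{iv}-f''^2/f$, and either can vanish where the other does not. Comparisons such as those in [3] and [8] therefore proceed one test density at a time. We know of no bound on the ratio of the two risks over a nonparametric class.

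Here we obtain such bounds, in the spirit of the bound of Hodges and Lehmann [5] for the Wilcoxon test. Our main result is that every unimodal density with four square integrable derivatives satisfies

$$\int\Big(f^{iv}-\frac{f''^2}{f}\Big)^2\le\Big(\frac{32}{3}\Big)^2\int (f^{iv})^2, \tag{1}$$

with the best possible constant. No lower bound on $f$ and no further tail condition is needed. For bimodal densities (1) fails with every constant.

The closest inequality we know is the second-order bound $\int u'^4/u^2\le9\int u''^2$ for non-negative $u$; see Lions and Villani [10]. It needs no shape restriction. Its proof, applied to $u=f''$, is one step of ours, and the main difficulty is that $f''$ changes sign. Local minima are also known to obstruct the smoothness of square roots of non-negative functions [2]. For our reverse inequality we use systematic integration by parts, a method due to Jüngel and Matthes [9]. The expression $f^{iv}-f''^2/f$ also occurs in the quantum drift-diffusion equation [11, 12], although we use no result about that equation.

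Section 2 defines the estimators. Section 3 gives their minimum risks and the main bounds, and Section 4 transfers the bounds to confidence intervals. Section 5 contains examples and two further comparisons, and Section 6 concludes. Proofs are in the Appendices. We first fix some notation.

Let $X_1,\dots,X_n$ be independent with density $f$. Let $K$ and $\Phi$ be the standard normal density and distribution function, and put

$$\hat f(x;h):=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

We write $\mathcal F$ for the class of densities in the Sobolev space $H^4(\mathbb R)$. For $f\in\mathcal F$, the functions $f,f',f'',f'''$ are continuous and vanish at $\pm\infty$, and $f^{iv}\in L_2$. A density is *unimodal* if, for some $m$, it is non-decreasing on $(-\infty,m]$ and non-increasing on $[m,\infty)$. The $L_2$ norm is $\|\cdot\|$, and $y_+:=\max(y,0)$.

## 2. The estimators

The additive and geometric estimators of [3] are

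$$\hat f_A(x;h):=2\hat f(x;h)-\hat f(x;2^{1/2}h),\qquad \hat f_M(x;h):=\frac{\hat f^2(x;h)}{\hat f(x;2^{1/2}h)}.$$

The first uses the twicing kernel $2K-K*K$ of [13]. For $G\in\{A,M\}$, the leading variance of $\hat f_G$ is $\nu f/(nh)$, where $\nu:=\int(2K-K*K)^2\simeq0.72\,\pi^{-1/2}$. The leading bias is $-h^4B_G/4$, where

$$B_A:=f^{iv},\qquad B_M:=f^{iv}-Q,\qquad Q:=f''^2/f .$$

We set $Q:=0$ on $\{f=0\}$, where $f''=f^{iv}=0$ almost everywhere. Finally, let $R_G:=\int B_G^2$. For $f\in\mathcal F$ we have $0<R_A<\infty$, whereas $R_M$ may be infinite.

## 3. Optimal bandwidths and minimum risk

Write $\mathrm{MISE}_G(h):=\mathrm E\|\hat f_G(\cdot\,;h)-f\|^2$. Since $\hat f_M$ has a random denominator, it is not automatic that its pointwise expansion can be integrated over the whole line. Our first result justifies this.

**Theorem 3.1:** *Let $f\in\mathcal F$ and $G\in\{A,M\}$. If $R_G<\infty$, $h\to0$ and $nh\to\infty$, then*

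$$\mathrm{MISE}_G(h)=\{1+o(1)\}\Big\{\frac{\nu}{nh}+\frac{h^8}{16}R_G\Big\}. \tag{2}$$

*Whether or not $R_G$ is finite,*

$$n^{8/9}\inf_{h>0}\mathrm{MISE}_G(h)\to\tfrac98\,\nu^{8/9}(R_G/2)^{1/9}.$$

**Proof:** See Appendix D. □

We can therefore define the *price* of the geometric correction by

$$\rho(f):=\lim_{n\to\infty}\frac{\inf_h\mathrm{MISE}_M(h)}{\inf_h\mathrm{MISE}_A(h)}=\Big(\frac{R_M}{R_A}\Big)^{1/9}.$$

When finite, it also equals the asymptotically optimal bandwidth of $\hat f_A$ divided by that of $\hat f_M$.

**Theorem 3.2:** *Let $f\in\mathcal F$.*

*(i) If $f$ is unimodal, then $R_M\le(32/3)^2R_A$, so that $\rho(f)\le(32/3)^{2/9}$.*

*(ii) This bound is approached by gamma densities as the shape parameter decreases to $9/2$. Hence it is sharp even among log-concave densities.*

*(iii) The price is infinite for some bimodal members of $\mathcal F$, and is unbounded over the strictly positive bimodal ones.*

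*(iv) With no restriction on shape, $R_M\ge\frac35R_A$, so that $\rho(f)\ge(3/5)^{1/9}$.*

**Proof:** See Appendix E. □

In particular, $\hat f_M$ attains the rate $n^{-8/9}$ at every unimodal $f\in\mathcal F$.

The proof of (i) splits the line according to the sign of $f''$. On a maximal interval where $f''<0$, the geometric estimator has no more integrated squared leading bias than the additive one (Lemma A). Where $f''>0$, three Hardy-type steps, all exact for $x^{7/2}$, produce the constant $32/3$ (Lemma B). These steps have a boundary term that is infinite at an ordinary inflection point. We therefore start them slightly after that point, and show that the adjacent concave interval compensates for the delay (Lemma C).

## 4. Confidence interval estimation

Fix $0<\alpha<1$, put $z:=\Phi^{-1}(1-\alpha/2)$, and consider the normal intervals with plug-in variance,

$$\hat f_G(x;h)\pm z\{\nu\hat f(x;h)/(nh)\}^{1/2}.$$

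As in [3], let $P$ be the probability of covering $f(x)$ and $W$ the expected width, each integrated against $f(x)\,dx$. We compare the widths when the two methods have the same coverage.

**Theorem 4.1:** *Let $f\in\mathcal F$ with $R_M<\infty$, and let $nh^9\to\lambda\in(0,\infty)$. Then*

$$P\to P_G(\lambda):=\int_{\{f>0\}}\{\Phi(z-\delta_G)-\Phi(-z-\delta_G)\}f,\qquad \delta_G:=\frac{\lambda^{1/2}B_G}{4(\nu f)^{1/2}},$$

$$n^{4/9}W\to W_0(\lambda):=2z\nu^{1/2}\lambda^{-1/18}\int f^{3/2}.$$

*For small $\varepsilon>0$ the equation $P_G(\lambda)=1-\alpha-\varepsilon$ has a unique solution $\lambda_G$, and*

$$\lim_{\varepsilon\to0}\frac{W_0(\lambda_M)}{W_0(\lambda_A)}=\rho(f)^{1/2}.$$

**Proof:** See Appendix F. □

In this limit the geometric interval is never more than 3% shorter than the additive one. For unimodal $f$ it is longer by a factor of at most $(32/3)^{1/9}\simeq1.301$, and this factor is sharp.

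## 5. Examples and further comparisons

### 5.1. Some standard models

Table 1 is obtained by direct integration. The normal entry agrees with the ratio $0.9126/0.8928$ of the bandwidth coefficients in [3]. The $\chi^2_{10}$ entry shows that a familiar skewed density already has a high price.

Table 1. Price of the geometric correction. It does not depend on location or scale.

| Model | $f$ proportional to | $R_M/R_A$ | $\rho(f)$ |
|---|---|---|---|
| Hyperbolic secant | $1/\cosh x$ | $2048/2667$ | 0.971 |
| Student $t(5)$ | $(1+x^2)^{-3}$ | $789/1000$ | 0.974 |
| Normal | $e^{-x^2/2}$ | $128/105$ | 1.022 |
| $\chi^2_{10}$ | $x_+^4e^{-x}$ | $1664/35$ | 1.536 |
| Gamma, limit as $k\downarrow7/2$ | $x_+^ke^{-x}$ | $1024/9$ | 1.692 |
| Bimodal | $x^2e^{-x^2/2}$ | $\infty$ | $\infty$ |

### 5.2. The other multiplicative estimator

The estimator of Jones, Linton and Nielsen [7] is also positive. It has the same variance constant $\nu$, and its leading bias is $-h^4f(f''/f)''/4$. Put $R_{JLN}:=\int_{\{f>0\}}\{f(f''/f)''\}^2$.

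**Theorem 5.1:** *If $f\in\mathcal F$ is log-concave, then*

$$R_M-R_{JLN}=2\int_{\{f>0\}}(-\log f)''\,\{f(f''/f)'\}^2>0 .$$

**Proof:** See Appendix F. □

This is an instance of the integrated Bochner formula used by Bakry and Émery [1]. It orders the integrated leading biases at a common bandwidth. We do not prove an analogue of Theorem 3.1 for the estimator of [7].

### 5.3. On normalizing the geometric estimator

Dividing an estimate by its integral may help or harm, depending in general on the unknown density; see [4] and the discussion in [3]. For $\hat f_M$ the asymptotic effect has a fixed sign.

**Theorem 5.2:** *Let $f\in\mathcal F$ have finite variance, and let $Q\in L_1\cap L_2$. If $h\to0$ and $nh\to\infty$, then the MISE of $\hat f_M/\int\hat f_M$ satisfies (2) with $R_M$ replaced by the strictly larger number*

$$R_M+\Big(\int Q\Big)^2\int f^2 .$$

**Proof:** See Appendix F. □

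## 6. Concluding remarks

Within $\mathcal F$, and with optimal bandwidths, the geometric correction saves less than 6% of the asymptotic MISE. It can add about 69% for a unimodal population, and any amount for a bimodal one. This loss is due to the geometric form, since positivity can also be obtained by truncating $\hat f_A$ at zero, which never increases the squared error.

Our limits are taken at a fixed density, and we claim neither uniform convergence nor an ordering in small samples. The upper bound in Theorem 3.2 is sharp, but we have not found the best lower bound. Theorem 3.2(iv) and Table 1 place $\inf_{\mathcal F}\rho$ between $0.944$ and $0.972$.

## Appendix A. Lemma A

We use the following notation in all the Appendices. On $\{f>0\}$ put $s:=f'/f$, $g:=f''/f$, $w:=g'$ and $b:=B_M/f$. Then

$$s'=g-s^2,\qquad f^2w=ff'''-f'f'',\qquad (f^2w)'=fB_M,\qquad b=w'+2sw. \tag{A1}$$

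Put $U_4:=f^{iv}$, $U_1:=3Q/35$ and

$$L:=U_4^2-U_1^2-\tfrac3{32}(U_4-U_1)^2=\tfrac9{1120}\big\{(\tfrac{32}3)^2B_A^2-B_M^2\big\}. \tag{A2}$$

Thus (1) says that $\int L\ge0$. Identities involving $f^{iv}$ hold almost everywhere, and $C$ denotes a constant that may change from line to line.

**Lemma A:** *Let $f\in\mathcal F$ and let $I$ be a component of $\{f''<0\}$. Then $I$ is bounded, $f>0$ on its closure, and $\int_IB_M^2\le\int_IB_A^2$. Consequently $\int_IL\ge\frac{29}{32}\int_IU_4^2$.*

**Proof:** A strictly concave non-negative function on a half-line cannot tend to zero at infinity, so $I$ is bounded. At a zero of $f$ in the closure of $I$ we would have $f'=0$, and strict concavity would make $f$ negative nearby.

Since $g$ vanishes at both ends of $I$ and is negative inside,

$$\int_IB_MQ=\int_I(f^2w)'g^2=-2\int_If^2gw^2\ge0 .$$

The first inequality follows from $B_A=B_M+Q$, and the second from (A2). □

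## Appendix B. Lemma B

Define

$$\Psi:=\frac{90}{7^6}\,\frac{f'^7}{f^5}\quad\text{where }f>0,\qquad V:=\frac29\,\frac{(f'''_+)^3}{f''}+\frac{12}{625}\,\frac{f''^5}{f'^3}\quad\text{where }f',f''>0 .$$

Note that $V\ge0$, and that $\Psi'\le0$ wherever $f>0$ and $f''\le0$.

**Lemma B:** *On an interval where $f$, $f'$ and $f''$ are positive,*

$$L-\Psi'\ge V', \tag{B1}$$

$$L-\Psi'\ge\tfrac89U_4^2-2U_1^2 . \tag{B2}$$

**Proof:** Put

$$U_3:=\frac{(f'''_+)^2}{3f''},\qquad U_2:=\frac{3f''^3}{25f'^2},\qquad \zeta:=\frac{5f'f'''}{3f''^2},\qquad r:=\frac{5f'^2}{7ff''}.$$

Then $U_3=\zeta_+^2U_2$ and $U_1=rU_2$. Differentiation gives

$$V'=2U_3(U_4-U_3)+4U_2^2(\zeta-1),\qquad \Psi'=2U_1^2r^3(1-r)=2U_2^2r^5(1-r).$$

We have $2(\zeta-1)\le\zeta_+^2-1$ and $r^5(1-r)\le r(1-r)$. Hence

$$V'+\Psi'\le2U_3(U_4-U_3)+2U_2(U_3-U_2)+2U_1(U_2-U_1),$$

and so

$$U_4^2-U_1^2-V'-\Psi'\ge(U_4-U_3)^2+(U_3-U_2)^2+(U_2-U_1)^2\ge\tfrac13(U_4-U_1)^2 .$$

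Since $1/3>3/32$, this proves (B1).

Next, $r^3(1-r)\le27/256$ gives $\Psi'\le\frac{27}{128}U_1^2$. Therefore

$$L-\Psi'-\tfrac89U_4^2+2U_1^2\ge\tfrac5{288}U_4^2+\tfrac3{16}U_4U_1+\tfrac{89}{128}U_1^2 .$$

This quadratic form has negative discriminant, which proves (B2). □

## Appendix C. Lemma C

Let $f\in\mathcal F$ be unimodal with mode $m$, and put $a:=\inf\{x:f(x)>0\}\ge-\infty$. Let $I=(x_0,x_1)\subset(a,m)$ be a component of $\{f''>0\}$. Both $f$ and $f'$ are positive on $I$.

Put $\kappa:=f'''(x_0)\ge0$. If $x_0=a$ then $\kappa=0$, as a limit when $a=-\infty$. If $\kappa>0$, let $I^-$ be the component of $\{f''<0\}$ whose right end is $x_0$; otherwise let $I^-$ be empty.

For $\ell>0$, let $x_\ell$ be the first point of $I$ at which $f''=\ell$, or the right end of $I$ if there is none. Put $J_\ell:=\int_{x_0}^{x_\ell}U_4^2$.

**Lemma C:** *(i) If $x_\ell\in I$, then $V(x_\ell)\le1.67\,\kappa^3/\ell+\frac89J_\ell$.*

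*(ii) If $x_0>a$, then $\int_I(L-\Psi')\ge-\frac{29}{32}\int_{I^-}U_4^2$.*

**Proof:** (i) Let $I_j$ be the components of $\{f'''>0\}$ in $(x_0,x_\ell)$. On each of them $t=f''$ is an increasing coordinate with values in $(0,\ell)$. Let $k_j(t)$ be $f^{iv}/(f''')^{1/2}$ expressed in this coordinate, and zero outside $f''(I_j)$. Since $dt=f'''dx$, we have $\int k_j^2\,dt=\int_{I_j}U_4^2$. So $k:=(\sum_jk_j^2)^{1/2}$ satisfies $\int_0^\ell k^2\le J_\ell$.

At the left end of $I_j$, $f'''$ equals $0$ or $\kappa$. On $I_j$, the derivative of $(f''')^{3/2}$ with respect to $t$ is $\frac32k_j$. Hence, on $(x_0,x_\ell]$,

$$(f'''_+)^{3/2}\le\beta(f''),\qquad\text{where }\ \beta(t):=\kappa^{3/2}+\tfrac32\int_0^tk .$$

Here $\beta(t)>0$ for $t>0$, because $f'''$ is positive at points where $f''$ is arbitrarily small.

Since $f'\ge0$ at $x_0$ and $f'''\le\beta(f'')^{2/3}$,

$$f'(x_\ell)\ge\int_{x_0}^{x_\ell}f''\ge\int_{x_0}^{x_\ell}f''\,\beta(f'')^{-2/3}f'''=\int_0^\ell t\,\beta(t)^{-2/3}dt\ge\frac{\ell^2}2\,\bar\beta^{-2/3}.$$

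The last step is Jensen's inequality, with

$$\bar\beta:=\int_0^\ell\frac{2t}{\ell^2}\,\beta(t)\,dt=\kappa^{3/2}+\frac32\int_0^\ell\Big(1-\frac{t^2}{\ell^2}\Big)k(t)\,dt .$$

Write $c:=(\kappa^3/\ell)^{1/2}$ and $d:=J_\ell^{1/2}$. The Cauchy–Schwarz inequality gives

$$\beta(\ell)\le\ell^{1/2}(c+1.5d),\qquad \bar\beta\le\ell^{1/2}\{c+(6/5)^{1/2}d\}\le\ell^{1/2}(c+1.1d).$$

It follows that

$$V(x_\ell)\le\tfrac29(c+1.5d)^2+\tfrac{96}{625}(c+1.1d)^2\le0.38c^2+1.01cd+0.69d^2\le1.67c^2+\tfrac89d^2 .$$

(ii) Now $f\ge f(x_0)>0$ on $I$, so $L-\Psi'$ is integrable there. By (B1) and $V\ge0$,

$$\int_{x_\ell}^{x_1}(L-\Psi')\ge-V(x_\ell)\qquad\text{whenever }x_\ell\in I. \tag{C1}$$

If $\kappa=0$, let $\ell\to0$. Then $x_\ell\to x_0$ and $V(x_\ell)\to0$ by (i), which proves the claim.

Suppose $\kappa>0$. Under the change from $f(x)$ to $c_1f(c_2x)$, both sides of the claim are multiplied by $c_1^2c_2^7$, and $\kappa$ by $c_1c_2^3$. As $\int f=1$ plays no part here, we may assume

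$$\kappa=1,\qquad\int_{I^-}U_4^2=3 .$$

Let $y$ be the length of $I^-$. Since $f''$ vanishes at both ends of $I^-$, Taylor's formula gives

$$y=\int_0^y(y-t)f^{iv}(x_0-t)\,dt\le(y^3/3)^{1/2}\,3^{1/2}.$$

Hence $y\ge1$. Taylor's formula also gives

$$0\le f(x_0-1)=f(x_0)-f'(x_0)-\frac16+\int_0^1\frac{(1-t)^3}6f^{iv}(x_0-t)\,dt .$$

Since $f'(x_0)\ge0$, the Cauchy–Schwarz inequality yields

$$f(x_0)\ge\frac16-\Big(\frac3{252}\Big)^{1/2}>\frac1{18}.$$

Choose $\ell=4/5$, and put $p:=f'-f'(x_0)$. On $(x_0,x_\ell)$ we have $0<p'\le\ell$. So $f'\ge pp'/\ell$, and $f\ge1/18+p^2/(2\ell)$. Therefore

$$2\int_{x_0}^{x_\ell}U_1^2\le\frac{18}{1225}\,\ell^3\int_0^\infty\Big(\frac1{18}+\frac{p^2}{2\ell}\Big)^{-2}dp=\frac{18}{1225}\,27\pi\,\ell^{7/2}<0.58 .$$

By (B2),

$$\int_{x_0}^{x_\ell}(L-\Psi')\ge\tfrac89J_\ell-0.58 .$$

If $x_\ell\in I$, then (C1) and (i) show that the integral over the rest of $I$ is at least $-1.67/\ell-\frac89J_\ell$. In either case,

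$$\int_I(L-\Psi')\ge-0.58-\frac{1.67}{0.8}>-\frac{87}{32}=-\frac{29}{32}\int_{I^-}U_4^2 .\qquad\square$$

## Appendix D. Proof of Theorem 3.1

Until the last step, assume $h\to0$ and $nh\to\infty$. Write $\hat u_1:=\hat f(\cdot\,;h)$, $\hat u_2:=\hat f(\cdot\,;2^{1/2}h)$ and $u_i:=\mathrm E\hat u_i$. Then

$$\hat f_M=\hat f_A+D(\hat u_1,\hat u_2),\qquad D(y_1,y_2):=(y_1-y_2)^2/y_2 .$$

*Stochastic part.* Both $(\hat u_1,\hat u_2)$ and $(u_1,u_2)$ lie in the convex cone $0<y_1\le2^{1/2}y_2$. On this cone the gradient of $D$ is bounded, depends continuously on $y_1/y_2$ alone, and vanishes when $y_1=y_2$. Hence

$$e_n:=D(\hat u_1,\hat u_2)-D(u_1,u_2)$$

satisfies $|e_n|\le\eta_n\Delta_n$, where $\Delta_n:=|\hat u_1-u_1|+|\hat u_2-u_2|$. The factor $\eta_n$ is bounded, and it tends to zero in probability at each $x$ with $f(x)>0$.

The usual moment bounds for sums of independent variables give

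$$nh\,\mathrm E\Delta_n^2\le Cu_2,\qquad (nh)^2\,\mathrm E\Delta_n^4\le C .$$

Where $f(x)=0$ we have $u_2(x)\to0$. Thus, at every $x$,

$$nh\,\mathrm Ee_n^2\to0,\qquad nh\,\mathrm Ee_n^2\le Cu_2 . \tag{D1}$$

Since $u_2\to f$ in $L_1$, the generalized dominated convergence theorem gives $nh\,\mathrm E\|e_n\|^2\to0$.

Put $Z_n:=\hat f_A-\mathrm E\hat f_A$, so that $\mathrm E\|Z_n\|^2=\nu/(nh)+O(1/n)$. Also put $b_A:=2u_1-u_2-f$ and $b_M:=b_A+D(u_1,u_2)$. Then

$$\hat f_A-f=Z_n+b_A,\qquad\hat f_M-f=Z_n+b_M+e_n . \tag{D2}$$

Consequently $\mathrm{MISE}_G(h)=\{1+o(1)\}\{\nu/(nh)+\|b_G\|^2\}$.

*Bias.* Let $S_t$ denote convolution with the $N(0,t)$ density. Then

$$b_A=-\frac14\int_0^{h^2}\!\!\int_0^{h^2}S_{t+t'}f^{iv}\,dt\,dt',\qquad u_2-u_1=\frac12\int_{h^2}^{2h^2}S_tf''\,dt .$$

So $h^{-4}b_A\to-B_A/4$, in $L_2$ and almost everywhere. Also $h^{-4}D(u_1,u_2)\to Q/4$ on $\{f>0\}$.

For $h^2\le t\le2h^2$ we have $|S_tf''|\le2^{1/2}S_{2h^2}|f''|$. The Cauchy–Schwarz inequality then gives

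$$h^{-4}D(u_1,u_2)\le\frac{(S_{2h^2}|f''|)^2}{2S_{2h^2}f}\le\frac12S_{2h^2}Q .$$

If $Q\in L_j$, with $j=1$ or $2$, the right-hand side converges to $Q/2$ in $L_j$ and almost everywhere. Hence

$$h^{-4}D(u_1,u_2)\to Q/4\quad\text{in }L_j. \tag{D3}$$

The case $j=2$ proves (2). If $Q\notin L_2$, Fatou's lemma gives $h^{-8}\|b_M\|^2\to\infty$. Minimizing over $h$ gives the second assertion, provided that bandwidths violating $h\to0$ or $nh\to\infty$ can be excluded.

*Other bandwidths.* We show that the MISE stays away from zero along any subsequence of the following two kinds.

Suppose that $h\to h_0\in(0,\infty]$. The estimators converge pointwise in probability, to zero if $h_0=\infty$, and otherwise to $2u_1-u_2$ and $u_1^2/u_2$ evaluated at $h_0$. None of these limits is $f$. For $2u_1-u_2$ this follows by taking Fourier transforms, while $\int u_1^2/u_2=1+\int D(u_1,u_2)>1$. Fatou's lemma applies.

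Suppose instead that $nh$ is bounded, and fix $x$ with $f(x)>0$. For fixed $k$, the event that no observation lies within $k/n$ of $x$ has probability bounded away from zero for large $n$. If $k$ is large enough, the conditional mean of $\hat u_1(x)$ on this event is below $f(x)/8$. Since $\hat f_G\le2\hat u_1$, Markov's inequality gives $\hat f_G(x;h)\le f(x)/2$ with probability bounded away from zero. Fatou's lemma applies again. □

## Appendix E. Proof of Theorem 3.2

(i) We keep the notation of Appendix C. We first show that

$$\Psi(x)\to0\quad\text{as }x\downarrow a. \tag{E1}$$

For $a<x\le m$, put $J(x):=\int_{-\infty}^xU_4^2$. The difference formula

$$6tf'(x)\simeq11f(x)-18f(x-t)+9f(x-2t)-2f(x-3t)$$

is exact for cubics, so its error is at most $Ct^{7/2}J(x)^{1/2}$. Since $0\le f\le f(x)$ to the left of $x$,

$$0\le f'(x)\le C\{f(x)/t+t^{5/2}J(x)^{1/2}\}\qquad\text{for all }t>0 .$$

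Optimizing over $t$ gives $0\le\Psi(x)\le CJ(x)$, which proves (E1).

For $y\in(a,m)$, let $\Omega_y:=(y,m)\cap\{f''>0\}$. On $[y,m]$ the density is bounded away from zero, so the following integrals converge absolutely. Since $\Psi(m)=0$ and $\Psi'\le0$ where $f''\le0$,

$$\int_{\Omega_y}\Psi'\ge-\Psi(y). \tag{E2}$$

Let $N$ be the union of the components of $\{f''<0\}$ contained in $(a,m)$. Distinct intervals $I$ in Lemma C have disjoint intervals $I^-$, all contained in $N$. There are two cases.

- If the zeros of $f''$ accumulate at $a$ from the right, let $y\downarrow a$ through such zeros. Then $\Omega_y$ is a union of intervals to which Lemma C(ii) applies.
- Otherwise $f''$ has a constant sign near $a$. This sign is positive, since $f'\ge0$ and $f'$ tends to zero at $a$. Take $y=x_\ell$ in the first component of $\{f''>0\}$, and let $\ell\to0$. By (B1) and Lemma C(i), the integral of $L-\Psi'$ over the rest of that component is at least $-V(x_\ell)\to0$. Lemma C(ii) applies to all later components.

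In both cases, (E1) and (E2) give

$$\int_{\Omega_y}L\ge-\frac{29}{32}\int_NU_4^2-o(1).$$

By (A2) and monotone convergence, $B_M$ is square integrable on $(a,m)\cap\{f''>0\}$, and the same inequality holds on this set without the $o(1)$.

Reflection gives the corresponding inequality to the right of $m$. It involves concave components disjoint from $N$. Adding the two inequalities,

$$\int_{\{f''>0\}}L\ge-\frac{29}{32}\int_{\{f''<0\}}U_4^2 .$$

By Lemma A, the right-hand side is at least $-\int_{\{f''<0\}}L$. Finally, $L=0$ almost everywhere on $\{f''=0\}$. Hence $\int L\ge0$, which is (1).

(ii) The function $f=x_+^ke^{-x}$ is log-concave and lies in $H^4$ for $k>7/2$. As $x\downarrow0$, uniformly for $k$ near $7/2$,

$$f^{iv}=\{k(k-1)(k-2)(k-3)+O(x)\}x^{k-4},\qquad Q=\{k^2(k-1)^2+O(x)\}x^{k-4}.$$

Therefore, as $k\downarrow7/2$,

$$(2k-7)R_A\to\Big(\frac{105}{16}\Big)^2,\qquad(2k-7)R_M\to\Big(\frac{1225-105}{16}\Big)^2 .$$

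The ratio of these limits is $(32/3)^2$.

(iii) The densities $(x^2+\varepsilon)K(x)/(1+\varepsilon)$, $0\le\varepsilon\le1$, are bimodal and have bounded $R_A$. For $\varepsilon=0$ we have $Q(x)\sim4K(0)/x^2$ as $x\to0$, so $R_M=\infty$. By Fatou's lemma, $R_M\to\infty$ as $\varepsilon\downarrow0$.

(iv) We may assume $Q\in L_2$. For any positive function $f$ that is locally in $H^4$, put

$$\varphi:=sw^2+w\big(gs^2-\tfrac12g^2-\tfrac16s^4\big)-\tfrac43g^3s+\tfrac13g^2s^3-\tfrac13gs^5+\tfrac1{14}s^7 .$$

By (A1),

$$\begin{aligned}\varphi'+2s\varphi={}&b\big(2sw+gs^2-\tfrac12g^2-\tfrac16s^4\big)-2s^2w^2-2sw\big(g^2+gs^2-\tfrac16s^4\big)\\&-\tfrac43g^4-\tfrac13g^3s^2-2g^2s^4+\tfrac32gs^6-\tfrac5{14}s^8 .\end{aligned}$$

Completing squares gives the identity

$$\begin{aligned}\tfrac52b^2-\tfrac32(b+g^2)^2={}&2(\varphi'+2s\varphi)+\big(b-2sw-g^2-gs^2+\tfrac16s^4\big)^2\\&+\tfrac16(g^2-4gs^2+2s^4)^2+\tfrac5{252}s^8 .\end{aligned}$$

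Since $B_A=f(b+g^2)$, multiplication by $f^2$ yields

$$5B_M^2-3B_A^2\ge4(f^2\varphi)' .$$

Apply this to $f+\varepsilon$, with $\varepsilon>0$. The term $(f+\varepsilon)^2\varphi$ then vanishes at $\pm\infty$, so

$$5\int\Big(f^{iv}-\frac{f''^2}{f+\varepsilon}\Big)^2\ge3R_A .$$

Let $\varepsilon\downarrow0$ and use dominated convergence. □

## Appendix F. Proofs of Theorems 4.1, 5.1 and 5.2

*Theorem 4.1.* Where $f(x)>0$, Lyapunov's theorem shows that $\{nh/(\nu f)\}^{1/2}Z_n$ is asymptotically standard normal. By (D1), (D2) and the pointwise bias limits in Appendix D,

$$\{nh/(\nu\hat u_1)\}^{1/2}(\hat f_G-f)\xrightarrow{L}N(-\delta_G,1)$$

at almost every such $x$. Dominated convergence gives the limit of $P$. It also gives that of $W$, because $\mathrm E\hat u_1^{1/2}$ is bounded and tends to $f^{1/2}$.

The function $\psi(\delta):=1-\alpha-\Phi(z-\delta)+\Phi(-z-\delta)$ is even and strictly increasing in $|\delta|$. It satisfies $0\le\psi(\delta)\le C\delta^2$, and $\psi(\delta)\sim zK(z)\delta^2$ as $\delta\to0$. Both $R_A$ and $R_M$ are positive, the latter by Theorem 3.2(iv). Hence $P_G$ is continuous and strictly decreasing, and dominated convergence gives

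$$1-\alpha-P_G(\lambda)\sim\frac{zK(z)}{16\nu}\,\lambda R_G\qquad\text{as }\lambda\to0 .$$

Thus $\lambda_A/\lambda_M\to R_M/R_A$ as $\varepsilon\to0$. Raising this to the power $1/18$ gives the result. □

*Theorem 5.1.* By Theorem 3.2, $0<R_M<\infty$. On the interval $\{f>0\}$, (A1) gives

$$B_M^2=f^2w'^2-2s'f^2w^2+(2sf^2w^2)'. \tag{F1}$$

Near the left end of this interval $s>0$, and log-concavity implies $\int_{-\infty}^xf^2\le f(x)^2/\{2s(x)\}$. By (A1), $f^2w=\int_{-\infty}^xfB_M$. The Cauchy–Schwarz inequality therefore gives

$$2sf^2w^2\le\int_{-\infty}^xB_M^2\to0$$

at the left end. The right end is symmetric. The first two terms on the right of (F1) are non-negative, so integration gives the stated identity.

If $R_M=R_{JLN}$, then $s'w\equiv0$. On an interval where $w\ne0$ we would have $s'=0$, so $g=s^2$ would be constant there, a contradiction. Hence $w\equiv0$ and $R_M=0$, which is impossible. □

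*Theorem 5.2.* Put $\hat m:=\int\hat f_M=1+\int D(u_1,u_2)+\int e_n$, and note that $\hat m\ge1$. Since $f$ has finite variance, $(1+x^2)u_2\to(1+x^2)f$ in $L_1$. By (D1),

$$nh\,\mathrm E\Big(\int e_n\Big)^2\le\pi\int(1+x^2)\,nh\,\mathrm Ee_n^2\,dx\to0 .$$

Together with (D2) and (D3), this gives

$$\hat m\,(\hat f_M/\hat m-f)=\hat f_M-f-(\hat m-1)f=Z_n-\frac{h^4}4\Big(B_M+f\int Q\Big)+r_n,$$

where $\mathrm E\|r_n\|^2=o\{h^8+(nh)^{-1}\}$.

The variable $1-1/\hat m$ is bounded and tends to zero in probability. The argument for (D1) therefore gives $nh\,\mathrm E\|(1-1/\hat m)Z_n\|^2\to0$. So division by $\hat m$ does not alter the leading terms, and (2) holds with $R_M$ replaced by $\|B_M+f\int Q\|^2$.

Finally, $\int fB_M=\int ff^{iv}-\int f''^2=0$. Hence

$$\Big\|B_M+f\int Q\Big\|^2=R_M+\Big(\int Q\Big)^2\int f^2,$$

and $\int Q>0$ because $f''\not\equiv0$. □
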